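# SHARP DIMENSION FACTORS IN THE INSCRIBED-BALL BOUNDS FOR A CONIC LINEAR SYSTEM WITH ONE REGULAR CONE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the conic linear system
$$P:\quad b-Ax\in C_Y,\ x\in C_X ,$$
with data $d=(A,b)$ and finite condition measure $\mathcal C(d)$. Freund and Vera proved that the solution set of $P$, or of its alternative system, contains a ball of radius $r$ within distance $R$ of the origin, where $R/r\le\Lambda\,\mathcal C(d)$. The factor $\Lambda$ depends on the dimension, the cones and the norms. We study how small a choice of norms can make it.

Suppose first that $P$ is in standard form or inequality form, over one regular cone with a $\vartheta$-self-concordant barrier. We construct a norm, compatible with the cone order, for which $\Lambda\le19\,\vartheta^{1/3}$ when the other space is Euclidean. The exponent $1/3$ is optimal among absolute norms for linear programming, and among unitarily invariant norms for semidefinite programming. In both settings the $p$-norms give only the exponent $1/2$. If the orthant in $\mathbb R^N$ may carry any norm that is fixed independently of the other dimension, the optimal factor is $\Theta(N^{1/4})$. Finally, for square systems $Ax\le b,\ x\ge0$ of order $n$, every pair of norms has $\Lambda\ge n^{1/4}/11$.

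**AMS Subject Classification:** 90C05, 90C22, 90C25, 52A21

**Keywords:** Conditioning, Distance to Ill-Posedness, Inscribed Balls, Self-Concordant Barriers, Renorming

## 1 Introduction

The subject of this paper is the geometry that a bound on the condition measure forces upon the system
$$P:\quad b-Ax\in C_Y,\ x\in C_X. \tag{1.1}$$
Here $C_X$ and $C_Y$ are closed convex cones in normed spaces $X$ and $Y$ of dimensions $n$ and $m$. The data $d=(A,b)$ has norm $\|d\|=\max\{\|A\|,\|b\|\}$. Following Renegar [14], let $\rho(d)$ be the distance from $d$ to the instances of the opposite feasibility status, and let $\mathcal C(d)=\|d\|/\rho(d)$. The solution sets of $P$ and of its alternative are
$$X_d=\{x\in C_X\mid b-Ax\in C_Y\},\qquad Y_d=\{y\in C_Y^*\mid A^Ty\in C_X^*,\ b^Ty\le0\}.$$
By the *region* of $d$ we mean $X_d$ if $P$ is feasible, and $Y_d$ otherwise.

A closed convex cone is *regular* if it is pointed and has interior points. Freund and Vera [6] distinguish three cases:

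- Case 1: both cones are regular.
- Case 2 (standard form): $C_X$ is regular and $C_Y=\{0\}$.
- Case 3 (inequality form): $C_X=X$ and $C_Y$ is regular.

In each case they find a ball of radius $r$ in the region, within distance $R$ of the origin, with $R/r=O(n\,\mathcal C(d))$. For $Y_d$, the dimension $m$ replaces $n$. Their bounds contain further constants that depend on the cones and the norms, and they point out that some of these can be made equal to one by changing the norm [6, Remark 2.5]. This suggests a question. Let $\Lambda$ be the best factor in $R/r\le\Lambda\,\mathcal C(d)$, with all constants included, over feasible and infeasible data alike. How small can a choice of norms make $\Lambda$? Throughout, both the balls and $\mathcal C(d)$ are measured in the chosen norms.

The best general estimates that we know of are those of the journal version [7]. They are expressed through the *width* $\tau(K)$ of a cone $K$, which is the largest radius of a ball in $K$ centered at a unit vector. One alternative costs a factor $1/\tau(K)$ and the other costs $1/\tau(K^*)$. For the orthant in $\mathbb R^N$, one of these is at least $\sqrt N$ in every norm (Remark 3.1). Later work studies the effect of the norms on the cost of estimating $\rho(d)$ [8], two-sided bounds on the width of the solution cone [2], and the relations among condition measures in general norms [13]. In particular, Peña and Roshchina [13] show that a norm induced by the cone gives an exact description of the most interior solution of one alternative. Our question requires one norm to serve both alternatives.

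Our first purpose is to improve on the width bounds in Cases 2 and 3. If the regular cone has a barrier with parameter $\vartheta$, an explicit norm gives $\Lambda\le19\,\vartheta^{1/3}$ whenever the other space is Euclidean. Since $\vartheta$ can be taken to be at most the dimension, every regular cone has a factor of at most a constant times the cube root of its dimension.

Our second purpose is to prove matching lower bounds. The table gives the optimal order of $\Lambda$ in Cases 2 and 3 for the two families of cones discussed in [6]. The norm on the space of the cone is chosen first. The other space may then have any dimension, and its norm may be chosen freely.

| Norms allowed | Orthant in $\mathbb R^h$ | Semidefinite matrices of order $h$ |
|---|---|---|
| $\ell_p$ or Schatten $p$-norms | $h^{1/2}$ | $h^{1/2}$ |
| absolute or unitarily invariant | $h^{1/3}$ | $h^{1/3}$ |
| all norms | $h^{1/4}$ | not determined here |

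In Case 1 we prove only a lower bound. For two orthants with $n\ge m$, every pair of norms has $\Lambda\ge m^{1/4}/11$. Thus no choice of norms removes the dimension from the theorem of [6].

Section 2 fixes notation and recalls known results. Section 3 constructs the norms. Section 4 constructs systems with thin regions. Section 5 combines the two constructions.

## 2 Preliminaries and Notation

We treat the three cases together by means of the following dictionary.

| | $V$ | $K\subset V$ | $Z$ | $C_Z\subset Z$ | $G:Z\to V$ |
|---|---|---|---|---|---|
| Cases 1, 3 | $Y$ | $C_Y$ | $X$ | $C_X$ | $-A$ |
| Case 2 | $X^*$ | $C_X^*$ | $Y^*$ | $Y^*$ | $A^T$ |

Put $N=\dim V$ and $k=\dim Z\ge1$. The cone $K$ is always regular, and the region of $d$ lies either in $Z$ or in $V^*$.

The *aspect ratio* $a(\cdot)$ of a region is the infimum of $R/r$ over the balls $B(c,r)$ that it contains, where $R=\|c\|+r$. As in [6], balls are taken relative to $\{Ax=b\}$ for $X_d$ in Case 2, and relative to $\{A^Ty=0\}$ for $Y_d$ in Case 3.

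**Definition 2.1** *Let $\Phi$ be the least number $\ge1$ such that, whenever $\rho(d)>0$ and the region of $d$ lies in $Z$, its aspect ratio is at most $\Phi\,\mathcal C(d)$. Define $\Psi$ in the same way for regions in $V^*$. Put $\Lambda=\max\{\Phi,\Psi\}$.*

We call a norm on $V$ *$K$-absolute* if $\|v\|=\min\{\|v'\|\mid v'\pm v\in K\}$ for all $v$. These are the regular norms of Davies [3]. For the orthant they are the usual absolute norms.

We have $\mathcal C(d)\ge1$ by [6, Proposition 4.1]. We also use Renegar's characterization of $\rho(d)$; see [14, Theorem 3.5] and the programs $P_r,P_j,P_\pi,P_k$ of [6].

**Proposition 2.1** *(i) If $P$ is feasible, then*
$$\rho(d)=\min\{\max\{\operatorname{dist}(A^Ty,C_X^*),\,b^Ty\}\mid y\in C_Y^*,\ \|y\|_*=1\}.$$
*For every $w$ with $\|w\|\le\rho(d)$, there are $x\in C_X$ and $t\ge0$ with $\|x\|+t\le1$ and $bt-Ax-w\in C_Y$.*

*(ii) If $P$ is infeasible, then*
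$$\rho(d)=\min\{\operatorname{dist}(bt-Ax,C_Y)\mid x\in C_X,\ t\ge0,\ \|x\|+t=1\}.$$
*For every $(w,\gamma)$ with $\max\{\|w\|_*,|\gamma|\}\le\rho(d)$, there is $y\in C_Y^*$ with $\|y\|_*\le1$, $A^Ty-w\in C_X^*$ and $-b^Ty\ge\gamma$.*

A *$\vartheta$-barrier* is a logarithmically homogeneous self-concordant barrier with parameter $\vartheta\ge1$. The cone $K$ has one if and only if $K^*$ does [12, Section 2.4], and one always exists with $\vartheta\le N$ [10]. The orthant $\mathbb R^h_+$ and the semidefinite cone $\mathbb S^h_+$ have $h$-barriers.

Let $F$ be a $\vartheta$-barrier on $K^*$, and write $\|u\|_x=(u^T\nabla^2F(x)u)^{1/2}$. Then, by [12, Section 2.3],
$$-\nabla F(x)^Tx=\vartheta,\qquad \|u\|_x\le-\nabla F(x)^Tu\qquad(x\in\operatorname{int}K^*,\ u\in K^*). \tag{2.1}$$

Finally, we need the following form of the Dvoretzky–Rogers lemma [4].

**Proposition 2.2** *If $j\le(l+1)/2$, every $l$-dimensional normed space contains vectors $f_1,\dots,f_j$ of norm at least $1/\sqrt2$ such that $\|\sum_it_if_i\|\le\|t\|_2$ for all $t\in\mathbb R^j$.*

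## 3 Renorming Results

Throughout this section we are in Case 2 or Case 3. The first lemma isolates what the perturbation argument of [6, Lemma 4.1] needs from the norm.

**Lemma 3.1** *(i) Suppose that for every linear map $G:Z\to V$ there is $v\in V$ with $\|v\|\le Q\|G\|$ and $v+Gz\in K$ for all $\|z\|\le1$. Then $\Phi\le Q+2$.*

*(ii) Suppose that $B(u_0,1)\subset K^*$ and $\|u_0\|_*\le D$, where $D\ge1$. Then $\Psi\le4D$.*

*For feasible data, the resulting bound on $R/r$ also bounds $R$ and $1/r$.*

**Remark 3.1** The choices $Q=1/\tau(K)$ and $D=1/\tau(K^*)$ give the width bounds. These are of order $\sqrt h$ for $\mathbb R^h_+$ with the $\ell_2$ norm and for $\mathbb S^h_+$ with the Frobenius norm. On the orthant, no norm makes them smaller. Indeed, let balls of radii $\tau$ and $\tau^*$ about unit vectors $v$ and $u$ lie in $K$ and $K^*$. If $e_i$ is the $i$th coordinate vector, then $v_i\ge\tau\|e_i\|_*$ and $u_i\ge\tau^*\|e_i\|$. Hence $1\ge u^Tv\ge h\tau\tau^*$.

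When $Z$ is Euclidean, part (i) asks only that each *ellipsoid* in the unit ball of $V$ be dominated by a short vector. This can be much cheaper than dominating the whole ball.

Let $F$ be a $\vartheta$-barrier on $K^*$. Fix $u_0\in\operatorname{int}K^*$ and $1\le D\le\vartheta$. Put $\bar v=-\nabla F(u_0)\in K$ and $q=\vartheta/D$. For $u\in K^*$ and $w\in V^*$, define
$$g(u)=\max\Big\{\min\{t\ge0\mid tu_0-u\in K^*\},\ \frac{\bar v^Tu}{q}\Big\},\qquad \|w\|_*=\min\{g(u)\mid u\pm w\in K^*\}. \tag{3.1}$$

**Theorem 3.1** *Formula (3.1) defines the dual of a $K$-absolute norm on $V$. With this norm and any Euclidean space $Z$,*
$$\Phi\le19\sqrt{\vartheta/D}\qquad\text{and}\qquad\Psi\le4D.$$

For example, take the orthant with its logarithmic barrier and $u_0=\mathbf 1$, the vector of ones. Then $\|w\|_*=\max\{\|w\|_\infty,\|w\|_1/q\}$. For integer $q$, the norm $\|v\|$ is the sum of the $q$ largest $|v_i|$. For the semidefinite cone with $F=-\ln\det$ and $u_0=I$, we obtain the Ky Fan $q$-norm.

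On the orthant one can do better by giving up absoluteness.

**Theorem 3.2** *Let $K=\mathbb R^N_+$ and $1\le D\le\sqrt N$. There is a norm on $V$ such that, for any Euclidean space $Z$,*
$$\Phi\le c_1\sqrt N/D\qquad\text{and}\qquad\Psi\le4D,$$
*where $c_1$ is a universal constant.*

We now prove these three results.

**Proof of Lemma 3.1:** (i) Let $\theta=1/((Q+1)\mathcal C(d))$, and let $v$ correspond to the map $G$ of the data.

In Case 3, apply Proposition 2.1(i) with $w=\theta(v-b)$. Put $c=x/(t+\theta)$ and $r=\theta/(t+\theta)$. Then $b-Ac-rv\in K$, and so $B(c,r)\subset X_d$.

In Case 2, apply Proposition 2.1(ii) with $(w,\gamma)=\theta(v,\|b\|)$. Then $B(y,\theta)\subset Y_d$.

In both cases $R/r\le1+1/\theta\le(Q+2)\mathcal C(d)$.

(ii) Let $\theta=1/((D+1)\mathcal C(d))$.

In Case 2, apply Proposition 2.1(i) with $w=\theta(Au_0-b)$. Put $c=(x+\theta u_0)/(t+\theta)$ and $r=\theta/(t+\theta)$. Then $Ac=b$ and $B(c,r)\subset C_X$.

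In Case 3, apply Proposition 2.1(ii) with $(w,\gamma)=\theta(-A^Tu_0,\ b^Tu_0+\|b\|)$. The point $c=y+\theta u_0$ satisfies $A^Tc=0$, and $B(c,\theta)\subset\{y'\in C_Y^*\mid b^Ty'\le0\}$.

In both cases $R/r\le1+D+1/\theta\le4D\,\mathcal C(d)$.

The last assertion holds because $1\le1/r\le1+1/\theta$ in both feasible cases. ∎

The main step in the next proof reweights a sum of vectors of $K^*$ so that few terms survive. Barrier methods for this purpose go back to Batson, Spielman and Srivastava [1], and were carried to general cones by Saunderson [15]. The idea of drawing sparsity from second-order optimality conditions for a barrier is taken from Friedland [9]. Here we need an estimate governed by $q$ rather than by $\vartheta$.

**Proof of Theorem 3.1:** *The norm.* The function $g$ is sublinear on $K^*$ and increasing in the order of $K^*$. Hence $\|\cdot\|_*$ is a seminorm that agrees with $g$ on $K^*$. If $\|w\|_*\le t$, then $tu_0\pm w\in K^*$. Therefore $\|\cdot\|_*$ is a norm, and $B(u_0,1)\subset K^*$. By (2.1), $\|u_0\|_*=D$. Lemma 3.1(ii) now gives $\Psi\le4D$.

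For $u_i\in K^*$ and any choice of signs, (3.1) shows that
$$\Big\|\sum_i\pm u_i\Big\|_*\le\Big\|\sum_iu_i\Big\|_* . \tag{3.2}$$
Thus $\sum_i|u_i^Tv|\le\|v\|\,\|\sum_iu_i\|_*$ for every $v\in V$. Lemma A.1, applied with $Z=\mathbb R$, yields $v'$ with $v'\pm v\in K$ and $\|v'\|\le\|v\|$.

Conversely, suppose that $v'\pm v\in K$ and $u\pm w\in K^*$. Then
$$2(u^Tv'-w^Tv)=(u+w)^T(v'-v)+(u-w)^T(v'+v)\ge0,$$
which gives $\|v\|\le\|v'\|$. So the norm is $K$-absolute.

*The bound on $\Phi$.* Let $\|G\|\le1$. Let $u=\sum_iu_i$ be a finite sum with $u_i\in K^*$ and $g(u)\le1$. Put $a_i=\|G^Tu_i\|_2$. We claim that
$$\sum_ia_i\le17\sqrt q. \tag{3.3}$$
We may discard the terms with $a_i=0$. Let $\kappa=\sqrt{q/2}$. For weights $s\ge0$, define
$$u(s)=\sum_is_iu_i,\qquad x(s)=u_0+u-u(s),$$
$$H(s)=\sum_is_ia_i+\kappa\sum_is_i^2a_i^2-\frac5\kappa F(x(s)).$$
We maximize $H$ subject to $s\ge0$, $x(s)\in\operatorname{int}K^*$ and $\bar v^Tu(s)\le q$. This set contains $s=\mathbf 1$, and it is bounded because $K^*$ is pointed. Since $F$ is a barrier, a maximizer $s$ exists. Write $x=x(s)$.

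We have $2u_0-u(s)=x+(u_0-u)\in K^*$, so $g(u(s))\le2$. Averaging over independent signs and using (3.2), we obtain
$$\sum_is_i^2a_i^2=\mathbb E\,\Big\|G^T\sum_i\pm s_iu_i\Big\|_2^2\le4. \tag{3.4}$$

Call an index $i$ *small* if $0<s_ia_i\le1/(2\kappa)$. It is feasible to decrease a positive $s_i$, so $\partial H/\partial s_i\ge0$ at such an index. By (2.1), a small index therefore satisfies
$$\frac5\kappa\|u_i\|_x\le-\frac5\kappa\nabla F(x)^Tu_i\le a_i(1+2\kappa s_ia_i)\le2a_i .$$

Suppose that two indices $i\ne j$ are small. Choose $(\xi_i,\xi_j)\ne0$ with $\bar v^T(\xi_iu_i+\xi_ju_j)=0$. Both $\xi$ and $-\xi$ are feasible directions at $s$. The second derivative of $H$ along $\xi$ is
$$2\kappa(\xi_i^2a_i^2+\xi_j^2a_j^2)-\frac5\kappa\|\xi_iu_i+\xi_ju_j\|_x^2\ \ge\ \Big(2\kappa-\frac{8\kappa}5\Big)(\xi_i^2a_i^2+\xi_j^2a_j^2)>0 .$$
This contradicts maximality. So at most one index is small, and (3.4) gives
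$$\sum_is_ia_i\le\frac1{2\kappa}+2\kappa\sum_is_i^2a_i^2\le\frac1{2\kappa}+8\kappa .$$

By convexity, $F(x)\ge F(u_0)-\bar v^T(u-u(s))\ge F(u_0)-q$. Since $x(\mathbf 1)=u_0$ and $q\ge1$, the inequality $H(\mathbf 1)\le H(s)$ yields
$$\sum_ia_i\le\frac1{2\kappa}+12\kappa+\frac{5q}{\kappa}\le17\sqrt q .$$
This proves (3.3). By Lemma A.1 and Lemma 3.1(i), $\Phi\le17\sqrt q+2\le19\sqrt q$. ∎

**Proof of Theorem 3.2:** Let $W$ be the $N\times N'$ sign matrix of Lemma A.2, and define
$$\|v\|=\max\{|\mathbf 1^Tv|/D,\ \|W^Tv\|_\infty\}.$$
The dual unit ball is $\{W\lambda+t\mathbf 1\mid\|\lambda\|_1+D|t|\le1\}$. It lies in $[-1,1]^N$ and contains $\mathbf 1/D$. Lemma 3.1(ii) with $u_0=\mathbf 1$ gives $\Psi\le4D$.

Let $u=W\lambda+t\mathbf 1$ be a nonnegative vector in this ball. Every entry of $W\lambda$ is then at least $-1/D$. By Lemma A.2(ii),
$$\|u\|_2\le c_2\Big(1+\frac{\sqrt N}D\Big)+\frac{\sqrt N}D\le(2c_2+1)\frac{\sqrt N}D .$$

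Let $G$ have rows $g_1,\dots,g_N$, and let $w_j$ be the columns of $W$. By Lemma A.2(i),
$$\|G\|^2\ge\frac1{N'}\sum_j\|G^Tw_j\|_2^2\ge\frac14\sum_i\|g_i\|_2^2 .$$
For any decomposition $u=\sum_lu^l$ into nonnegative vectors, it follows that
$$\sum_l\|G^Tu^l\|_2\le\sum_iu_i\|g_i\|_2\le2\|u\|_2\|G\|.$$
Lemma A.1 and Lemma 3.1(i) complete the proof. ∎

## 4 Systems with Thin Regions

In this section all three cases and all norms are allowed. We construct nearly ill-posed systems and read off inequalities that $\Phi$ and $\Psi$ must satisfy.

It is convenient to work with homogeneous systems. For $G:Z\to V$, define
$$S(G)=\{z\in C_Z\mid Gz\in K\},\qquad T(G)=\{u\in K^*\mid u^TGz\le0\text{ for all }z\in C_Z\},$$
$$\rho_S(G)=\min_{u\in K^*,\ \|u\|_*=1}\ \max_{z\in C_Z,\ \|z\|\le1}u^TGz,\qquad \rho_T(G)=\min_{z\in C_Z,\ \|z\|=1}\operatorname{dist}(Gz,K).$$
In Cases 2 and 3, balls in $T(G)$ are taken relative to $\ker G^T$.

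**Lemma 4.1** *If $\rho_S(G)>0$, then $a(S(G))\le3\Phi\|G\|/\rho_S(G)$. If $\rho_T(G)>0$, then $a(T(G))\le3\Psi\|G\|/\rho_T(G)$.*

**Proof:** If $G(C_Z)$ meets $\operatorname{int}K$, then $S(G)\ne\{0\}$ and $\rho_T(G)=0$. Otherwise separation gives $T(G)\neq\{0\}$ and $\rho_S(G)=0$. So in either assertion the cone in question is nonzero. Let $\delta>0$ be the corresponding value of $\rho_S$ or $\rho_T$. By the dictionary of Section 2, there are two possibilities.

In the first, the cone is $X_{(A,0)}$, and Proposition 2.1(i) gives $\delta=\rho(A,0)$. The assertion then follows from Definition 2.1.

In the second, the cone is $Y_{(A,0)}$, and
$$\delta=\min\{\operatorname{dist}(-Ax,C_Y)\mid x\in C_X,\ \|x\|=1\}\le\|A\|.$$
Choose a unit vector $y$ in the cone, and choose $b$ with $\|b\|=\|A\|=-y^Tb$. Then $d=(A,b)$ is infeasible. For $x\in C_X$ and $t\ge0$ with $\|x\|+t=1$,
$$\operatorname{dist}(bt-Ax,C_Y)\ge\max\{t\|A\|,\ \delta\|x\|-t\|A\|\}\ge\tfrac13(\delta\|x\|+t\|A\|)\ge\delta/3 .$$
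Hence $\mathcal C(d)\le3\|A\|/\delta$. Since $Y_d\subset Y_{(A,0)}$, the assertion follows. ∎

In what follows, $z_0$ denotes a unit vector of $C_Z$, and $f$ denotes a unit vector of $Z^*$ with $f^Tz_0=1$. We also fix $v\in\operatorname{int}K$.

**Lemma 4.2** *Suppose that $G_0z_0\in K$ and $T(G_0)=\mathbb R_+u$, where $\|u\|_*=1$. If $u=\sum_iu_i$ with $u_i\in K^*$, then*
$$\sum_i\|G_0^Tu_i\|_*\le3\Phi\|G_0\|.$$

**Proof:** Put $G=G_0+\epsilon vf^T$ and let $\epsilon\downarrow0$. Let $u_\epsilon$ attain the minimum that defines $\rho_S(G)$. Since $\rho_S(G)\to0$, every limit point of $u_\epsilon$ lies in $T(G_0)$, and so $u_\epsilon\to u$. Therefore
$$\rho_S(G)\ge u_\epsilon^TGz_0\ge(1-o(1))\,\epsilon\,u^Tv .$$

If $B(c,r)\subset S(G)$, then $r\|G^Tu_i\|_*\le u_i^TGc$ for each $i$. Since $u^TG_0c\le0$, summing gives
$$r\sum_i\|G^Tu_i\|_*\le\epsilon\,u^Tv\,\|c\| .$$
Hence $\sum_i\|G^Tu_i\|_*\le(1+o(1))\,\rho_S(G)\,a(S(G))$. Now apply Lemma 4.1 and pass to the limit. ∎

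**Lemma 4.3** *Suppose that $S(G_0)=\mathbb R_+z_0$ and $T(G_0)\ne\{0\}$. Let $U=\{0\}$ in Case 1, and let $U=G_0(Z)$ in Cases 2 and 3. If $G_0z_0=\sum_ip_i$ with $p_i\in K$, then*
$$\sum_i\operatorname{dist}(p_i,U)\le3\Psi\|G_0\|.$$

**Proof:** Put $G=G_0-\epsilon vf^T$ and let $\epsilon\downarrow0$. Let $\mu>0$ be the maximum of $u^Tv$ over the unit vectors of $T(G_0)$, attained at $\hat u$. The minimizers $z_\epsilon$ that define $\rho_T(G)$ converge to $z_0$. Therefore
$$\rho_T(G)\ge-\hat u^TGz_\epsilon\ge(1-o(1))\,\epsilon\mu .$$

Consider a ball in $T(G)$ with center $c$ and radius $r$. Limit points of unit vectors of $T(G)$ lie in $T(G_0)$. Since $c^TGz_0\le0$, we have, uniformly in $c$,
$$\sum_ic^Tp_i\le\epsilon\,c^Tv\le(1+o(1))\,\epsilon\mu\|c\|_* .$$

Each $p_i$ is nonnegative on the ball. In Case 1 this gives $c^Tp_i\ge r\|p_i\|$. In Cases 2 and 3 it gives $c^Tp_i\ge r\operatorname{dist}(p_i,G(Z))$. In these two cases $G_0$ is injective, because $S(G_0)$ contains no line, and so this distance tends to $\operatorname{dist}(p_i,U)$. Apply Lemma 4.1 and pass to the limit. ∎

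We now specialize to $K=\mathbb R^h_+$ or $K=\mathbb S^h_+$. Let $e_1,\dots,e_h$ be the coordinate vectors, or the diagonal matrix units, rescaled to have norm one. Let $e_i^*\in K^*$ be the corresponding coordinate functionals, so that $e_i^{*T}e_j=\delta_{ij}$.

For a nonempty set $J\subset\{1,\dots,h\}$, let $V_J$ be the space of vectors supported on $J$, or of symmetric matrices supported on $J\times J$. Let $\Pi_J$ be the coordinate projection onto $V_J$, and put
$$M_J=\max\Big\{\Big\|\sum_{i\in J}t_ie_i\Big\|\ \Big|\ \|t\|_2\le1\Big\}.$$

**Lemma 4.4** *Suppose that $\dim V_J\le k$. If $u=\sum_{i\in J}\alpha_ie_i^*$ with $\alpha\ge0$ and $\|u\|_*\le1$, then*
$$\sum_{i\in J}\alpha_i\le1+6\Phi M_J .$$

**Proof:** By continuity, scaling and relabeling, we may assume that $J=\{1,\dots,s\}$, that $\alpha_1\ge\dots\ge\alpha_s>0$, and that $\|u\|_*=1$. Then $\alpha_1=u^Te_1\le1$, which settles the case $s=1$.

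Let $s\ge2$, and take $z_0\in\operatorname{int}C_Z$. The annihilator of $z_0$ in $Z^*$ has dimension $k-1\ge s-1$. Choose $f_1,\dots,f_{\lfloor s/2\rfloor}$ in it by Proposition 2.2, and set
$$G_1=\sum_j\Big(\frac{\alpha_{2j}}{\alpha_{2j-1}}e_{2j-1}-e_{2j}\Big)f_j^T .$$
Then $G_1z_0=0$ and $G_1^Tu=0$. Since $\sum_j(f_j^Tz)^2\le\|z\|^2$, we have $\|G_1\|\le\sqrt2M_J$. With $u_i=\alpha_ie_i^*$,
$$\sum_i\|G_1^Tu_i\|_*=2\sum_j\alpha_{2j}\|f_j\|_*\ge\frac1{\sqrt2}\Big(\sum_i\alpha_i-1\Big). \tag{4.1}$$

The space $V_J\cap u^\perp$ has dimension at most $k-1$. So $G_1$ is a limit of maps $G_2$ that vanish at $z_0$ and have range exactly $V_J\cap u^\perp$. For $\eta>0$, let
$$G_0=G_2+\eta\Big(\sum_{i\notin J}e_i\Big)f^T .$$
Then $G_0z_0\in K$ and $u\in T(G_0)$.

Let $y\in T(G_0)$. Testing at $z_0$ gives $y^Te_i=0$ for $i\notin J$, so $y$ is supported on $J$, or on $J\times J$. The functional $G_2^Ty$ is then nonpositive on $C_Z$ and vanishes at the interior point $z_0$. It is therefore zero, and $y\in\mathbb R_+u$.

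Thus Lemma 4.2 applies to $G_0$. Letting $G_0\to G_1$ and using (4.1) proves the lemma. ∎

**Lemma 4.5** *Suppose that one of the following holds:*

*(a) we are in Case 2 or 3, $\dim V_J\le N-k$, and either $k=1$ or $\|\Pi_J\|\le1$;*

*(b) we are in Case 1, both cones are orthants, and $|J|<h$.*

*Then there is $w\in V^*$ with $\|w\|_*=1$ and $w^Te_i\ge1/(7\Psi)$ for all $i\in J$.*

**Proof:** Let $p=\sum_{i\in J}\pi_ie_i$ be a point of least norm in the convex hull of the $e_i$, $i\in J$. By separation, there is a unit vector $w\in V^*$ with $w^Te_i\ge w^Tp=\|p\|$ for all $i\in J$. We first show that
$$\sum_{i\in J}\pi_i\operatorname{dist}(e_i,\mathbb Rp)\le3\Psi\|p\|. \tag{4.2}$$

Under (a), put $\psi=\sum_{i\notin J}e_i^*\neq0$. The space $\psi^\perp\cap\ker\Pi_J$ has dimension $N-\dim V_J-1\ge k-1$. Choose a map $E$ from $Z$ into this space with kernel $\mathbb Rz_0$, and let $G_0=pf^T+\eta E$ with $\eta>0$. Then $\psi\in T(G_0)$.

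If $G_0z\in K$, then $G_0z\in K\cap\psi^\perp\subset V_J$, which forces $Ez=0$. Hence $S(G_0)=\mathbb R_+z_0$. The range of $G_0$ is $U=\mathbb Rp+E(Z)$. Either $E=0$ or $\Pi_J$ is a contraction, so $\operatorname{dist}(e_i,U)=\operatorname{dist}(e_i,\mathbb Rp)$ for $i\in J$. Lemma 4.3 gives (4.2) as $\eta\to0$.

Under (b), take $z_0$ on the first coordinate axis and fix $j\notin J$. Let $G_0z=(f^Tz)p-\eta(z_2+\dots+z_k)e_j$. Then $S(G_0)=\mathbb R_+z_0$ and $e_j^*\in T(G_0)$. Lemma 4.3 again gives (4.2).

For every real $t$ and every $i\in J$,
$$1\le\|tp\|+\|e_i-tp\|=|w^T(tp)|+\|e_i-tp\|\le w^Te_i+2\|e_i-tp\| .$$
Minimize over $t$ and average with the weights $\pi_i$. By (4.2), we obtain $1\le(1+6\Psi)\|p\|\le7\Psi\|p\|$. Since $w^Te_i\ge\|p\|$, the lemma follows. ∎

## 5 Synthesis of Results

We group the conclusions by case and by the class of norms. The proofs follow the statements.

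### 5.1 Cases 2 and 3: norms compatible with the cone

**Theorem 5.1** *Suppose that the regular cone $K$ has a $\vartheta$-barrier. There is a $K$-absolute norm on $V$ such that $\Lambda\le19\,\vartheta^{1/3}$ for every Euclidean space $Z$. In particular, every regular cone has such a norm with $\Lambda\le19N^{1/3}$.*

**Theorem 5.2** *Let $K=\mathbb R^h_+$ with an absolute norm, or let $K=\mathbb S^h_+$ with a unitarily invariant norm. Put $\nu(s)=s$ in the first case and $\nu(s)=s(s+1)/2$ in the second. Let $Z$ carry any norm, and let $s\ge1$ be an integer with $\nu(s)\le\min\{k,N-k\}$. Then:*

*(i) $\Phi^2\Psi\ge s/343$, and so $\Lambda\ge s^{1/3}/7$.*

*(ii) If the norm on $V$ is an $\ell_p$ or Schatten $p$-norm, $1\le p\le\infty$, then $\Lambda\ge s^{1/2}/7$.*

*For $h\ge2$ and $k=\lfloor N/2\rfloor$, one may take $s=\lfloor h/2\rfloor$.*

For these cones Theorem 3.1 gives $\Phi^2\Psi=O(h)$ for every $D$. Hence the whole trade-off of Theorem 3.1 is optimal within these classes of norms, up to constants.

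### 5.2 Cases 2 and 3: arbitrary norms on the orthant

**Theorem 5.3** *Let $K=\mathbb R^N_+$.*

*(i) There is a norm on $V$ such that $\Lambda\le\max\{c_1,4\}\,N^{1/4}$ for every Euclidean space $Z$.*

*(ii) Fix any norm on $V$. Compute $\Phi$ with any normed space $Z$ of dimension $N$, and compute $\Psi$ with a space $Z$ of dimension one. Then $\Phi\Psi\ge\sqrt N/112$. In particular, $\Lambda\ge N^{1/4}/11$ for at least one of these two dimensions.*

Thus the trade-off of Theorem 3.2 is also optimal, among norms on $V$ that do not depend on $k$.

**Remark 5.1** If $k\le N/2-2$ is known in advance, the non-absolute norm $\max\{|\mathbf 1^Tv|,\|v\|_\infty\}$ has $\Lambda\le4$. So absoluteness cannot be dropped from Theorem 5.2, and in Theorem 5.3(ii) it matters that one norm must serve all $k$.

To see this, note that Lemma 3.1(ii) with $u_0=\mathbf 1$ gives $\Psi\le4$. Lemma 3.1(i) gives $\Phi\le3$ for the norm $\|\cdot\|_\infty$. Now take data whose region lies in $Z$. Passing from $\|\cdot\|_\infty$ to the new norm leaves the aspect ratio unchanged and does not decrease $\|d\|$.

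It also does not increase $\rho(d)$. By Carathéodory's theorem, the minimum in Proposition 2.1 for $\|\cdot\|_\infty$ is attained at some $u\in K^*$ with at most $k+2\le N/2$ nonzero entries. The new dual norm of such a $u$ is still $\|u\|_1$: test it against a vector equal to $1$ on the support of $u$ and to $-1$ on equally many other coordinates. Hence $\Phi\le3$ for the new norm as well.

### 5.3 Case 1: both cones regular

With two cones, a lower bound holds for all norms at a single fixed size.

**Theorem 5.4** *Let $C_X=\mathbb R^n_+$ and $C_Y=\mathbb R^m_+$ with $n\ge m$. For all norms on $X$ and $Y$, we have $\Phi\Psi\ge\sqrt m/112$, and so $\Lambda\ge m^{1/4}/11$.*

We do not know the optimal exponent in Case 1.

**Proof of Theorem 5.1:** Take $D=\vartheta^{1/3}$ in Theorem 3.1. For the last assertion, use a barrier with $\vartheta\le N$. ∎

**Proof of Theorem 5.2:** Let $|J|=s$ and $L=\|\sum_{i\in J}e_i\|$. Under the hypotheses, $\Pi_J$ is a contraction. So is the coordinate projection onto the span of the $e_i$, $i\in J$, and the norm on this span is absolute. Consequently $L\ge1$, and $\sum_{i\in J}e_i$ has a norming functional $\sum_{i\in J}\alpha_ie_i^*$ with $\alpha\ge0$. Since $M_J\ge1$, Lemmas 4.5 and 4.4 give
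$$\frac{s}{7\Psi}\le L\le1+6\Phi M_J\le7\Phi M_J. \tag{5.1}$$

If $\|w\|_*\le1$, then $|w^Te_i|\le1$, and therefore
$$\sum_{i\in J}(w^Te_i)^2\le\sum_{i\in J}|w^Te_i|\le\max_\pm\Big\|\sum_{i\in J}\pm e_i\Big\|=L .$$
By duality, $M_J\le\sqrt L$. Then (5.1) gives $s/(7\Psi)\le L\le49\Phi^2$, which is (i).

For (ii) we have $L=s^{1/p}$. If $p\ge2$, the first inequality in (5.1) gives $\Psi\ge\sqrt s/7$. If $p\le2$, then $M_J=s^{1/p-1/2}$, and (5.1) gives $\Phi\ge\sqrt s/7$. ∎

**Proof of Theorems 5.3 and 5.4:** Theorem 5.3(i) is Theorem 3.2 with $D=N^{1/4}$.

The two lower bounds have the same proof, with $N=m$ in Theorem 5.4. They are trivial for $N=1$, so let $N\ge2$. For each $j$, apply Lemma 4.5 to $J=\{1,\dots,N\}\setminus\{j\}$. We use condition (a) with $k=1$ for Theorem 5.3, and condition (b) for Theorem 5.4. This gives a unit vector $w^j\in V^*$ with $(w^j)^Te_i\ge1/(7\Psi)$ for $i\ne j$. Also $(w^j)^Te_j\ge-1$.

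The average $u$ of the $w^j$ satisfies $\|u\|_*\le1$ and
$$u^Te_i\ge\frac1N\Big(\frac{N-1}{7\Psi}-1\Big)\qquad\text{for all }i.$$
If the right-hand side is positive, apply Lemma 4.4 to $u$ with $J=\{1,\dots,N\}$. This is allowed because $\Phi$ is computed with $k\ge N$. Since $M_J\le\sqrt N$, we obtain
$$\frac{N-1}{7\Psi}\le2+6\Phi\sqrt N\le8\Phi\sqrt N .$$
If the right-hand side is not positive, this last inequality holds trivially. Hence $\Phi\Psi\ge(N-1)/(56\sqrt N)\ge\sqrt N/112$. ∎

## APPENDIX

We prove the two auxiliary results used in Section 3. The first is a standard separation argument. The second is a one-sided variant of Kashin's theorem on Euclidean sections of $\ell_1$ [11].

### 1. Dominating the image of a ball

**Lemma A.1** *Let $G:Z\to V$ be linear. Suppose that $\sum_i\|G^Tu_i\|_*\le Q\|\sum_iu_i\|_*$ for all finite families $u_i\in K^*$. Then there is $v\in V$ with $\|v\|\le Q$ and $v+Gz\in K$ for all $\|z\|\le1$.*

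**Proof:** For $u\in K^*$, let $\varphi(u)$ be the supremum of $\sum_i\|G^Tu_i\|_*$ over all decompositions of $u$ in $K^*$. This function is concave and positively homogeneous, and $\varphi\le Q\|\cdot\|_*$.

Separate its hypograph from the open cone $\{(u,t)\mid t>Q\|u\|_*\}$. This gives $v$ with $u^Tv\le Q\|u\|_*$ on $V^*$ and $u^Tv\ge\varphi(u)\ge\|G^Tu\|_*$ on $K^*$. Hence $\|v\|\le Q$, and $u^T(v+Gz)\ge0$ for all $u\in K^*$ and $\|z\|\le1$. ∎

### 2. A matrix of signs

For a vector $y$, let $y_-$ denote its negative part.

**Lemma A.2** *There is a universal constant $c_2$ with the following property. For every $N$ there are an integer $N'$ and an $N\times N'$ matrix $W$ with entries $\pm1$ such that*

*(i) $\|W^Tv\|_2^2\ge\frac14N'\|v\|_2^2$ for all $v$, and*

*(ii) $\|W\lambda\|_2\le c_2\big(\|\lambda\|_1+\|(W\lambda)_-\|_1/\sqrt N\big)$ for all $\lambda$.*

**Proof:** Let $W$ have independent uniform signs, and let $N'=c_0N$ for a large universal integer $c_0$. By [16, Theorem 4.6.1], with probability at least $1-2e^{-t^2}$ all singular values of $W$ lie within a universal multiple of $\sqrt N+t$ of $\sqrt{N'}$. Taking $t=2$, they lie in $[\sqrt{N'}/2,\ 2\sqrt{N'}]$ with probability greater than $3/4$. This event implies (i).

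For $\delta>0$, let $\Omega=\{\lambda\mid\|\lambda\|_2=1,\ \|\lambda\|_1\le\delta\sqrt N\}$. A Rademacher sum of variance one has fourth moment at most $3$, and so its mean absolute value is at least $1/\sqrt3$. By symmetry,
$$\mathbb E\,\|(W\lambda)_-\|_1/N\ge\frac1{2\sqrt3}\qquad(\lambda\in\Omega).$$

Let $\Delta$ be the largest absolute deviation of $\|(W\lambda)_-\|_1/N$ from its mean over $\lambda\in\Omega$, with $\Delta=0$ if $\Omega$ is empty. The symmetrization and contraction inequalities give
$$\mathbb E\Delta\le\frac4{\sqrt N}\,\mathbb E\sup_{\lambda\in\Omega}|\xi^T\lambda| ,$$
where $\xi$ is $N^{-1/2}$ times a randomly signed sum of the rows of $W$. Each coordinate of $\xi$ has fourth moment at most $3$. Splitting the coordinates of $\xi$ at a level $\sigma>0$, we find
$$\mathbb E\Delta\le\frac4{\sqrt N}\Big(\sigma\delta\sqrt N+\frac{\sqrt{3N'}}\sigma\Big)=4\Big(\sigma\delta+\frac{\sqrt{3c_0}}\sigma\Big).$$

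Choose $\sigma$, and then $\delta$, so that this is at most $1/20$. Then $\Delta\le1/10$ with probability at least $1/2$. Fix a matrix $W$ for which both events occur.

If $\|\lambda\|_1\le\delta\sqrt N\|\lambda\|_2$, then $\|\lambda\|_2\le6\|(W\lambda)_-\|_1/N$. Otherwise $\|\lambda\|_2\le\|\lambda\|_1/(\delta\sqrt N)$. In either case, (ii) follows from $\|W\lambda\|_2\le2\sqrt{c_0N}\,\|\lambda\|_2$. ∎
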